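# Warmup-Stable-Decay on Curved Rivers: A Loss Law for SGD under Arbitrary Learning Rate Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

Wen et al. (2024) explain the loss curve of the Warmup-Stable-Decay (WSD) schedule by a river valley landscape. There the loss of stochastic gradient descent (SGD) splits into a river component and a hill component. Their theorems on SGD require a straight river, which makes the loss separable, and they conjecture an extension to curved rivers.

We prove such an extension. It covers curved rivers of any dimension, state-dependent sub-Gaussian noise, and schedules of any shape with learning rates up to any fixed fraction of the stability threshold. The hill component equals an explicit convolution of the schedule, plus a centered fluctuation and a controlled error. All constants are independent of the dimension, the condition number and the horizon.

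We also determine the pace along the river. For gradient descent, the pace error caused by the spinning parameter $\kappa$ improves from $O(\kappa)$ to the optimal $O(\kappa^2)$. For SGD a noise-dependent term appears. We show that it is necessary, because in a narrowing valley SGD can move upstream.

## 1 Introduction

The WSD schedule (Hu et al., 2024) holds the learning rate constant for most of a pretraining run and lowers it quickly at the end. The loss stays high while the rate is constant and falls steeply during the decay.

Wen et al. (2024) explained this with a *river valley*: steep hillsides around a gently descending curve, the river. The *river component* of the loss depends on the sum of the learning rates. The *hill component* comes from noisy motion across the valley and is proportional to the current learning rate.

Their main results on SGD, Theorems 3.4 and 3.5, assume that the flattest eigenvector of the Hessian is the same vector at every point. The loss is then a function of the river coordinate plus a function of the other coordinates, so the two components cannot interact. The valley can neither bend nor change its width. Wen et al. conjecture that this assumption can be dropped. They also ask about rivers of higher dimension and about a weaker eigengap condition. This leads to our question:

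*Does the decomposition survive when the river and the hillsides interact, and what does the interaction cost?*

We show that it survives. Let $d$ be the number of parameters, $p$ the dimension of the river, and $\sigma^2$ the noise level.

1. **The hill component follows an explicit law for every schedule** (Theorem 3.1). The law is two-sided and holds along a single run. For isotropic noise and a small constant rate $\eta$ it gives $(d-p)\eta\sigma^2/4$. The noise part of its error shrinks as the rate decays, whereas the earlier error stays at the scale of the peak rate.
2. **The river component advances with the sum of the learning rates** (Theorem 3.2). Without noise, a river that spins at dimensionless rate $\kappa$ changes the pace by $O(\kappa^2)$. The best previous bound was $O(\kappa)$ (Wen et al., 2024; Lu et al., 2026).
3. **The interaction has an unavoidable cost** (Section 4). A bend changes the pace by $\Theta(\kappa^2)$ and leaves a hill component even without noise. A narrowing valley turns noise into a drift that can reverse the direction of travel.

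The main geometric observation is that a bound on the spinning of the flat directions also bounds the *relative* change of the sharp Hessian along them (Lemma A.6). This keeps the condition number out of the constants. It also removes the need for the small-third-derivative assumption of the earlier analysis.

## 2 Related Work

**River Valley Landscapes.** We use the model of Wen et al. (2024). Related structures are the ravines of Davis et al. (2024) and the talwegs of Bégout et al. (2026). Lu et al. (2026) treat deterministic gradient descent and momentum on curved one-dimensional rivers. They raise the admissible learning rate to nearly the stability threshold, with a pace error linear in $\kappa$.

Liu et al. (2025) study noise in the toy loss $c(y)+a(y)x^2/2$ by freezing the slow variable. They obtain the value $\eta\sigma^2/4$ per sharp direction and predict an entropic force that can trap the optimizer. Our narrowing valley is a version of their model.

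**Loss Curves under General Schedules.** Convolution formulas for the noise part of the loss are known for quadratic losses (Luo et al., 2025) and for kernel regression (Li et al., 2025). Qiu et al. (2025) use a similar formula to model neural networks. Our hill term has the same form. What we add is a non-asymptotic proof that it is valid in a nonconvex valley whose Hessian rotates and changes during the run.

**Stochastic Dynamics near a Manifold.** Berglund and Gentz (2003) show that slow-fast diffusions, given in slow and fast coordinates, concentrate around a slow manifold. Blanc et al. (2020), Damian et al. (2021) and Li et al. (2022) analyze the noise-induced drift of SGD near minimizers. As in Berglund and Gentz and in Damian et al., we compare the iterate with a linear process around a moving reference point. Our moving frame is the adiabatic transport of Kato (1950).

## 3 Theoretical Analysis with Curved River Valleys

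**Intuition and Outline.** SGD forgets its position across the valley quickly, and the valley changes little in that time. The hill component should therefore behave as on a quadratic loss (Theorem 3.1). Motion across the valley affects the river directions only through their spinning (Theorem 3.2). Section 3.4 combines the two statements for the stable and decay phases.

### 3.1 Setting and Assumptions

The loss $L:\mathbb R^d\to\mathbb R$ is differentiable, and $C^3$ on an open set $U$. Write $H=\nabla^2L$, with eigenvalues $\lambda_1(w)\ge\dots\ge\lambda_d(w)$. Norms are Euclidean or operator norms. Fix $1\le p<d$.

**Assumption 1 (River Valley).** The following hold on $U$.

1. *Eigengap.* $H(w)$ has $p$ eigenvalues in $[-\gamma_{\rm flat},\gamma_{\rm flat}]$ and $d-p$ eigenvalues in $[\gamma,\gamma_{\max}]$, where $\gamma_{\rm flat}<\gamma$. Let $P(w)$ and $Q(w)=I-P(w)$ be the projections onto these flat and sharp eigenspaces.
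2. *Spinning.* $\|\nabla P(w)[u]\|\le s\|u\|$ for all $u$.
3. *Third derivative.* $\|\nabla^3L(w)\|\le\rho$. We enlarge $\rho$ if needed so that $\rho\ge s\gamma$.
4. *Slope.* $\|\nabla L\|\le\Delta$ on the **river** $\mathcal M=\{x\in U:Q(x)\nabla L(x)=0\}$.

The dimensionless spinning rate is $\kappa=s\Delta/\gamma$, and a straight river is the case $s=0$. We also write $\kappa'=\rho\Delta/\gamma^2$ and $\chi=\gamma_{\max}/\gamma$.

Wen et al. bound the gradient by $\Delta$ on all of $U$ and also require $U$ to contain balls of radius larger than $10\Delta/\gamma$. These requirements conflict, since the gradient changes by several times $\Delta$ across such a ball in a sharp direction. We therefore bound the gradient only on the river.

SGD starts at $w_0\in\mathcal M$ and follows
$$w_{k+1}=w_k-\eta_k\nabla L(w_k)+\eta_k\xi_k,\qquad 0\le k<K .$$
The rates $\eta_0,\dots,\eta_K>0$ are deterministic and need not be monotone. Put $\eta=\max_k\eta_k$, $t_k=\sum_{j<k}\eta_j$ and $T=t_K$. Let $\mathcal F_k$ be the history before $\xi_k$ is drawn, and let $\Sigma_k=\mathbb E[\xi_k\xi_k^\top\mid\mathcal F_k]$.

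**Assumption 2 (Noise).** There are $0\le\sigma_{\rm flat}\le\sigma$ such that, whenever $w_k\in U$,
$$\mathbb E\big[e^{\langle u,\xi_k\rangle}\mid\mathcal F_k\big]\le\exp\Big(\tfrac12\sigma^2\|Q(w_k)u\|^2+\tfrac12\sigma_{\rm flat}^2\|P(w_k)u\|^2\Big)\quad\text{for all }u .$$

We call the noise *isotropic* if $\xi_k\sim\mathcal N(0,\sigma^2Q(w_k))$ given $\mathcal F_k$. This is the noise of Wen et al., and it has $\sigma_{\rm flat}=0$.

Fix a stability margin $\beta\in(0,1]$, a failure probability $\delta\in(0,1/2]$ and a radius $r>0$. **Throughout, $c$ and $C$ denote positive constants that depend only on $\beta$.** Define
$$\ell=\log\frac{2(1+\gamma T)}{\delta},\qquad \bar\eta_n=\max_{j\le n}\eta_je^{-\beta\gamma(t_n-t_j)},\qquad \mathcal E_n=\bar\eta_n\sigma^2(d+\ell),\qquad \mathcal E=\eta\sigma^2(d+\ell),$$
$$\mathcal B=\frac{\kappa^2\Delta^2}{\gamma},\qquad Y=\sqrt{\frac{\mathcal E+\mathcal B}{\gamma}},\qquad \varepsilon=\kappa+\frac{\rho Y}{\gamma}.$$
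Here $\bar\eta_n$ is the largest recent learning rate and $\mathcal E_n$ is the scale of the hill loss caused by noise. The scale of the hill loss caused by bending is $\mathcal B$, and $Y$ is the scale of the distance to the river.

**Assumption 3 (Learning Rate and Slow Spinning).** For a sufficiently small $c$,
$$\eta\gamma_{\max}\le\frac{2}{1+\beta},\qquad \eta\Delta\le\frac r4,\qquad Y\le cr,\qquad\varepsilon\le c .$$

Note that $\varepsilon\le\kappa+\kappa\kappa'+\rho\sqrt{\mathcal E}/\gamma^{3/2}$. Wen et al. require $\kappa$ and $\kappa'$ to be small, whereas we require this of $\kappa$ and $\kappa\kappa'$. Up to constants, smallness of the last term is their condition on $\eta$, with $d+\ell$ in place of $d\ell$.

Let $N$ be the first $k$ for which the ball $B(w_k,2r)$ is not contained in $U$, with $N=\infty$ if there is none. Let $\Phi(w)$ be a measurably chosen nearest point of $\mathcal M$. The **river component** of the loss is $L(\Phi(w))$, and the **hill component** is
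$$h(w)=L(w)-L(\Phi(w)).$$

### 3.2 Dynamics across the Valley

Define the kernel and the predicted hill component by
$$\phi_{j,n}(\lambda)=\lambda\prod_{i=j}^{n-1}(1-\eta_i\lambda)^2,\qquad \mathcal H_n=\frac12\sum_{j<n}\eta_j^2\operatorname{tr}\Big(Q(w_j)\,\phi_{j+1,n}\big(H(w_j)\big)\,\Sigma_j\Big).$$

**Theorem 3.1 (Hill Component).** Under Assumptions 1–3 there are an event $\mathcal G$ of probability at least $1-\delta$ and random variables $M_0,\dots,M_K$ with the following properties.

1. On $\mathcal G$, $\operatorname{dist}(w_n,\mathcal M)\le C\sqrt{(\mathcal E_n+\mathcal B)/\gamma}$ for all $n\le\min(K,N)$. In particular, $N>K$ on $\mathcal G$ if $U$ contains the $3r$-neighborhood of $\mathcal M$.
2. On $\mathcal G$, for all $n\le K$ with $n<N$,
$$\big|h(w_n)-\mathcal H_n-M_n\big|\le C\Big(\varepsilon Z_n+\sqrt{\mathcal BZ_n}+\mathcal B\Big),\qquad Z_n=\mathcal E_n+|M_n| .$$
3. $\mathbb EM_n=0$, $\mathbb E|M_n|\le C\mathcal E_n$ and $\mathbb EM_n^2\le C\log(2\chi)\,\mathcal E_n^2$. If the noise is conditionally Gaussian, then $\mathbb EM_n^2\le C\log(2\chi)\,\mathcal E_n^2/d$.
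4. For isotropic noise, part 2 also holds with $\mathcal H_n$ replaced by
$$\mathcal H_n^{\rm iso}=\frac{\sigma^2}{2}\sum_{i=1}^{d-p}\psi_n\big(\lambda_i(w_n)\big),\qquad \psi_n(\lambda)=\sum_{j<n}\eta_j^2\,\phi_{j+1,n}(\lambda).$$

The proof is in Appendix A.4.

The error is small compared with $\mathcal E_n$ when $\varepsilon$ is small and $\mathcal B\ll\mathcal E_n$. The river loses at most about $\Delta^2/\gamma$ in one relaxation time $1/\gamma$. When $\mathcal E_n$ is at least this large, which is the regime where a decay produces a steep drop, the whole error is $O(\varepsilon Z_n)$. For Gaussian noise in high dimension, part 3 shows that the law describes a single run as well as the mean.

*Proof Sketch.* The river is only known to be $C^1$, so we cannot expand $\Phi(w_k)$ to second order. We instead build a companion point $x_k\in\mathcal M$ that follows the iterate and is determined before the next noise is drawn. In a frame carried along with $x_k$, the displacement $w_k-x_k$ obeys a stable linear recursion with a small forcing term. The matrix of this recursion changes slowly relative to itself. A telescoping identity then computes its energy.

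### 3.3 Dynamics along the River

The effect of noise on the motion along the river is measured by
$$\nu=s\mathcal E+\kappa\sqrt{\gamma\mathcal E}+\sigma_{\rm flat}\sqrt{\eta\gamma(p+\ell)}+\kappa^2\Delta\cdot\mathbf 1\{\gamma_{\rm flat}>\beta\gamma/4\}.$$
For $\beta=1$, the last term vanishes under the eigengap condition of Wen et al.

**Reference Flow.** As in their work, $x(t)$ solves $\dot x=-P_{\mathcal M}(x)\nabla L(x)$, where $P_{\mathcal M}$ projects onto the tangent space of $\mathcal M$. We take $x(0)=w_0$.

**Theorem 3.2 (River Component).** Under Assumptions 1–3 the following hold on $\mathcal G$.

1. There are points $x_k\in\mathcal M$ for $k\le\min(K,N)$, with $x_0=w_0$ and $\|w_k-x_k\|\le CY$, that perform approximate gradient descent on the river. Precisely, put $g_k=\nabla L(x_k)$ and $v_k=(x_{k+1}-x_k)/\eta_k$. Then for $k<\min(K,N)$,
$$\|P(x_k)v_k+g_k\|+\gamma\|\Phi(w_k)-x_k\|\le C(\kappa^2\|g_k\|+\nu),\qquad\|Q(x_k)v_k\|\le C(\kappa\|g_k\|+\nu).$$
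2. Suppose also that $p=1$, $\eta\gamma_{\rm flat}\le1/2$, $\|\nabla L\|\ge\Delta_{\min}>0$ on $\mathcal M$, and $\nu\le c\Delta_{\min}$. Suppose that the reference flow exists on $[0,2T]$ and that $U$ contains the $3r$-neighborhood of $x([0,2T])$. Then $N>K$, and for every $n\le K$ with $t_n\ge1/\gamma$,
$$\Phi(w_n)=x(\theta_n),\qquad|\theta_n-t_n|\le\epsilon_t\,t_n,\qquad\epsilon_t=\eta\gamma_{\rm flat}+C\Big(\kappa^2+\frac{\nu}{\Delta_{\min}}\Big).$$

The proof is in Appendix A.5.

For gradient descent with $\gamma_{\rm flat}\le\beta\gamma/4$ we have $\nu=0$, so $\epsilon_t=\eta\gamma_{\rm flat}+C\kappa^2$. The earlier bounds are $4\eta\gamma_{\rm flat}+30\kappa$ (Wen et al., 2024, Theorem 3.3) and $O(\eta\gamma_{\rm flat}+\kappa)$ (Lu et al., 2026), in their normalizations of $\kappa$. Like Lu et al., and unlike the deterministic theorem of Wen et al., we use a bound on $\nabla^3L$.

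### 3.4 The Expected Loss of WSD

Together, the two theorems give a statement of the conjectured form.

**Corollary 3.3.** In the setting of Theorem 3.2(2), there is a $\tilde t\in[(1-\epsilon_t)t_n,(1+\epsilon_t)t_n]$ such that
$$\mathbb E[L(w_n)\mid\mathcal G]=L(x(\tilde t))+\mathbb E[\mathcal H_n\mid\mathcal G]+\epsilon_L,$$
$$|\epsilon_L|\le C\Big(\big(\varepsilon+\sqrt{\delta\log(2\chi)}\big)\mathcal E_n+\sqrt{\mathcal B\mathcal E_n}+\mathcal B\Big).$$
For isotropic noise, $\mathcal H_n$ may be replaced by $\mathcal H_n^{\rm iso}$. If $L$ is bounded, removing the conditioning on the left costs at most $2\delta\sup|L|$.

This corollary and the next two are proved in Appendix A.6.

#### 3.4.1 Stable Phase

**Corollary 3.4.** If $\eta_k=\eta$ for all $k$, then with $\lambda_i=\lambda_i(w_n)$,
$$\mathcal H_n^{\rm iso}=\frac{\eta\sigma^2}{2}\sum_{i=1}^{d-p}\frac{1-(1-\eta\lambda_i)^{2n}}{2-\eta\lambda_i}.$$

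For $\eta\gamma_{\max}\ll1$ and $\gamma t_n\gg1$ this is approximately $(d-p)\eta\sigma^2/4$. Theorem 3.4 of Wen et al. states twice this value, because its proof approximates the hill by $y^\top Hy$ instead of $\frac12y^\top Hy$.

The result is sharper even for a straight river, where $\kappa=\mathcal B=0$. The earlier error contains a term of order $\kappa' d\eta\sigma^2\ell$, which does not become negligible against the hill component as $\eta\to0$. Ours has no such term.

#### 3.4.2 Decay Phase

**Corollary 3.5.** Let $\beta=1$ and $0<\gamma'\le\gamma$. Consider the schedule of Wen et al., with $\eta_k=\eta$ for $k<k_s$ and $\eta_k=\eta/(2+(k-k_s)\eta\gamma')$ for $k\ge k_s\ge1$. For every $n>k_s$ we have $\bar\eta_n\le2\eta_n$ and
$$\frac{1-e^{-2\gamma t_n}}{4}\,(d-p)\,\eta_{n-1}\sigma^2\;\le\;\mathcal H_n^{\rm iso}\;\le\;\frac12\,(d-p)\,\eta_{n-1}\sigma^2 .$$

Theorem 3.5 of Wen et al. gives the upper bound for straight rivers and $n\le1.1k_s$. Here the bound is two-sided, the decay may have any length, and $\mathcal E_n$ decreases with $\eta_n$. Theorems 3.1 and 3.2 apply equally to warmup, to cosine schedules, and to the repeated decays of their WSD-S schedule.

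### 3.5 Future Extensions

We have not optimized the constants, and we do not claim that the mixed terms $\sqrt{\mathcal B\mathcal E_n}$ and $\kappa\sqrt{\gamma\mathcal E}$ are optimal in expectation. For $p>1$, Theorem 3.2 controls each step along the river. A comparison with one reference trajectory over long times would also need stability of the reference flow. Momentum and adaptive methods with noise are not covered.

## 4 Bending and Narrowing Force the New Error Terms

The terms $\kappa^2$, $\mathcal B$ and $s\mathcal E$ vanish for a straight river. Two examples show that they are needed in general. Both are proved in Appendix A.7.

**A Circular Bend.** In polar coordinates $(\varrho,\varphi)$, let $L=\frac12(\varrho-1)^2-\mu\varphi$ on $U=\{|\varrho-1|<1/10,\ |\varphi|<3\}$.

**Proposition 4.1.** For small $\mu>0$ this loss satisfies Assumption 1 with $p=1$, $\kappa=\Theta(\mu)$ and $\mathcal B=\Theta(\mu^4)$. Start gradient flow on the river at $\varphi=0$ and write $\Phi(w(t))=x(\theta(t))$. On bounded time intervals,
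$$\dot\theta(t)=1+2\mu^2(1-e^{-t})+O(\mu^4),\qquad h(w(t))=-\tfrac12\mu^4(1-e^{-2t})+O(\mu^6).$$

Gradient descent converges to this flow as $\eta\to0$. Hence $\kappa^2$ in Theorem 3.2 and $\mathcal B$ in Theorem 3.1 have the optimal order.

**A Narrowing Valley.** For $w=(z,u)\in\mathbb R\times\mathbb R^{d-1}$, let $L=-\mu z+\frac12e^z\|u\|^2$, and let $U$ be a small fixed ball around $w_0=0$. The river is the $z$-axis, $s=\Theta(1)$, and the reference flow is $x(t)=(\mu t,0)$.

**Proposition 4.2.** Fix $d,\sigma,\mu_0>0$ and $T_0>0$. Run $K=\lfloor T_0/\eta\rfloor$ steps with constant rate $\eta$, isotropic noise and $\mu=\mu_0\eta$. Take $\delta=\eta^4$ and write $\Phi(w_K)=x(\theta_K)$. Then
$$\lim_{\eta\to0}\mathbb E[\theta_K\mid\mathcal G]=T_0-\frac{(d-1)\sigma^2}{4\mu_0}\Big(T_0-\frac{1-e^{-2T_0}}{2}\Big).$$

In this limit $\kappa$, $\kappa'$ and $\eta\gamma_{\rm flat}$ all tend to zero. Yet the relative pace error is of order $s\,d\eta\sigma^2/\Delta_{\min}$, which matches $s\mathcal E/\Delta_{\min}$ up to the logarithm in $\mathcal E$. For small $\mu_0$ the limit is negative, so SGD moves upstream. The noise-free pace bound for straight rivers therefore cannot carry over unchanged.

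## 5 Conclusion

The decomposition of the SGD loss into river and hill components does not depend on separability. It holds in slowly spinning valleys of any dimension and for schedules of any shape, and the hill component is given by the formula for the local quadratic model. Bending affects the pace only at second order. Narrowing has an effect proportional to the hill loss itself, which limits the benefit of a high learning rate during the stable phase.

## A Omitted Proofs

### A.1 Notation

Write $\|v\|_A^2=v^\top Av$, $\omega=\beta\gamma$ and $\omega_k=\omega\eta_k$. Call a symmetric matrix *stable* if its spectrum lies in $[\gamma,\gamma_{\max}]$. For $\lambda$ in this interval, Assumption 3 gives
$$\eta_k\lambda\le2,\qquad\beta\eta_k\lambda\le1,\qquad|1-\eta_k\lambda|\le1-\beta\eta_k\lambda\le e^{-\beta\eta_k\lambda}.\tag{1}$$
Since $e^{-2a}\le e^{-3a/2}-a/15$ for $a\in[0,1]$, every stable $A$ satisfies
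$$\|(I-\eta_kA)v\|^2\le e^{-3\omega_k/2}\|v\|^2-\tfrac{\beta}{15}\eta_k\|v\|_A^2 .\tag{2}$$
We unroll recursions with the bounds
$$\eta_j\le\bar\eta_j\le e^{\omega(t_n-t_j)}\bar\eta_n\quad(j\le n),\qquad\sum_{j<n}\eta_je^{-a(t_n-t_{j+1})}\le\frac{e^2}{a}\quad(0<a\eta\le2).\tag{3}$$
The first follows from the definition of $\bar\eta_n$, and the second from comparison with an integral. Assumption 2 implies that $\xi_k$ is conditionally centered and that $\Sigma_k\preceq\sigma^2I$.

### A.2 A Warmup on Linear Recursions

**Lemma A.1.** Let $A_k$ be stable $\mathcal F_k$-measurable $q\times q$ matrices. Let $\tilde\xi_k$ be $\mathcal F_{k+1}$-measurable with $\mathbb E[e^{\langle u,\tilde\xi_k\rangle}\mid\mathcal F_k]\le e^{\tilde\sigma^2\|u\|^2/2}$ for all $u$. Put $\zeta_0=0$ and
$$\zeta_{k+1}=(I-\eta_kA_k)\zeta_k+\eta_k\tilde\xi_k,\qquad D_n=\sum_{j<n}\eta_je^{-\frac32\omega(t_n-t_{j+1})}\|\zeta_j\|_{A_j}^2 .$$
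With probability at least $1-\delta/2$, for all $n\le K$,
$$\|\zeta_n\|^2+D_n\le C\bar\eta_n\tilde\sigma^2(q+\ell)/\gamma .$$
The same bound holds for $\mathbb ED_n$.

*Proof.* We may assume $\tilde\sigma>0$. Let $V_k=\|\zeta_k\|^2+\frac\beta{15}D_k$ and $b=(I-\eta_kA_k)\zeta_k$. Both $b$ and $D_{k+1}$ are $\mathcal F_k$-measurable, and by (2),
$$\|b\|^2+\tfrac\beta{15}D_{k+1}\le e^{-3\omega_k/2}V_k .$$
Hence $\mathbb EV_{k+1}\le e^{-3\omega_k/2}\mathbb EV_k+\eta_k^2\tilde\sigma^2q$, and (3) gives the bound in expectation.

For the tail bound we use Gaussian linearization, as in Hsu et al. (2012). For a standard Gaussian vector $g$ we have $e^{\mu\|v\|^2}=\mathbb E_ge^{\sqrt{2\mu}\langle g,v\rangle}$. Integrating over $\tilde\xi_k$ first gives
$$\mathbb E\big[e^{\mu\|b+\eta_k\tilde\xi_k\|^2}\mid\mathcal F_k\big]\le(1-\alpha)^{-q/2}e^{\mu\|b\|^2/(1-\alpha)}\qquad\text{if }\alpha=2\mu\eta_k^2\tilde\sigma^2<1 .$$
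Set $\mu_k=\omega/(48\bar\eta_k\tilde\sigma^2)$ and $\Xi_k=e^{\mu_kV_k}$. By (3), $\mu_{k+1}\le e^{\omega_k}\mu_k$. For $\mu=\mu_{k+1}$ we thus have $\alpha\le\omega_k/8$ and $(1-\alpha)^{-1}\le e^{\omega_k/4}$.

Let $a=e^{-\omega_k/4}$, so that $\omega_k/8\le1-a\le\omega_k/4$. Then
$$\mathbb E[\Xi_{k+1}\mid\mathcal F_k]\le e^{q\omega_k/8}\,\Xi_k^{a}\le(e^q)^{1-a}\,\Xi_k^a\le a\Xi_k+(1-a)e^q\le\Xi_k+\omega_ke^q .$$
So $\Xi_k+\omega(T-t_k)e^q$ is a nonnegative supermartingale whose initial value is at most $(1+\gamma T)e^q$. By the maximal inequality, $\max_k\Xi_k\le e^{q+\ell}$ with probability at least $1-\delta/2$. ∎

In the next two lemmas $n$ is fixed, $\phi_j=\phi_{j,n}$ and $\tau_j=t_n-t_j$.

**Lemma A.2.** Let $A$ and $A'$ be stable.

(a) $\|\phi_j(A')-\phi_j(A)\|\le Ce^{-3\omega\tau_j/2}\|A'-A\|$.

(b) If $e^{-\vartheta}A\preceq A'\preceq e^{\vartheta}A$ with $\vartheta\le1$, then $|v^\top(\phi_j(A')-\phi_j(A))v|\le C\vartheta e^{-3\omega\tau_j/2}\|v\|_A^2$.

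*Proof.* Write $\phi_j(A)=\Gamma A\Gamma$ with $\Gamma=\prod_{i=j}^{n-1}(I-\eta_iA)$. By (1) and the product rule,
$$\|\Gamma\|\le e^{-\omega\tau_j},\qquad\|\nabla\Gamma[E]\|\le e\,\tau_je^{-\omega\tau_j}\|E\|,\qquad\tau_j\|A\Gamma\|\le\max_{\lambda\ge\gamma}\lambda\tau_je^{-\beta\lambda\tau_j}\le Ce^{-\omega\tau_j/2}.$$
Thus $\|\nabla\phi_j(A)[E]\|\le Ce^{-3\omega\tau_j/2}\|E\|$. The segment from $A$ to $A'$ consists of stable matrices, and integrating along it gives (a).

The derivative $\nabla\phi_j(A)[E]$ is a linear combination of terms $A^iEA^l$. Therefore
$$A^{-1/2}\,\nabla\phi_j(A)[E]\,A^{-1/2}=\nabla\phi_j(A)\big[A^{-1/2}EA^{-1/2}\big].$$
At each point $\tilde A$ of the segment, $\|\tilde A^{-1/2}(A'-A)\tilde A^{-1/2}\|\le C\vartheta$ and $\|v\|^2_{\tilde A}\le e\|v\|_A^2$. Applying the identity at $\tilde A$ and integrating gives (b). ∎

**Lemma A.3.** On $[\gamma,\gamma_{\max}]$ we have $\psi_n(\lambda)+\lambda|\psi_n'(\lambda)|\le C\bar\eta_n$. If numbers $l_j$ in this interval satisfy $|\log(l_{j+1}/l_j)|\le\vartheta\gamma\eta_j$, then
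$$\Big|\sum_{j<n}\eta_j^2\phi_{j+1}(l_{j+1})-\psi_n(l_n)\Big|\le C\vartheta\bar\eta_n .$$

*Proof.* By (1),
$$\phi_j+\lambda|\phi_j'|\le C\lambda(1+\lambda\tau_j)e^{-2\beta\lambda\tau_j}\le C\lambda e^{-3\beta\lambda\tau_j/2}.$$
Let $\Psi_k=\sum_{j<k}\eta_j^2\phi_{j+1}$, so that $\Psi_n=\psi_n$. By (3),
$$\Psi_k+\lambda|\Psi_k'|\le C\bar\eta_n\sum_{j<k}\eta_j\lambda e^{-\beta\lambda\tau_{j+1}/2}\le C\bar\eta_ne^{-\omega\tau_k/2}.$$
The case $k=n$ is the first claim. By summation by parts, the second quantity equals $|\sum_{j<n}(\Psi_j(l_{j+1})-\Psi_j(l_j))|$. This is at most $C\vartheta\bar\eta_n\sum_j\gamma\eta_je^{-\omega\tau_j/2}\le C\vartheta\bar\eta_n$. ∎

### A.3 Landscape Analysis

The eigengap makes $P$ a $C^1$ function. In this section $\kappa\le1/4$.

**Lemma A.4.** The river is a $C^1$ manifold of dimension $p$, closed in $U$.

(a) At $x\in\mathcal M$, tangent vectors satisfy $\|Q(x)u\|\le\kappa\|u\|$ and normal vectors satisfy $\|P(x)u\|\le\kappa\|u\|$.

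(b) If $x,z\in\mathcal M$ and the segment between them lies in $U$, then
$$\|H(x)Q(x)(z-x)\|\le(\kappa\gamma+\rho\|z-x\|)\|z-x\| .$$

(c) Along curves in $\mathcal M$, the function $\|\nabla L\|$ is $\gamma_{\rm flat}$-Lipschitz in arc length.

*Proof.* The derivative of $F=Q\nabla L$ at $x\in\mathcal M$ is $u\mapsto HQu-\nabla P[u]\nabla L$. The second term has norm at most $\kappa\gamma\|u\|$. So $Q(x)\nabla F(x)$ is invertible on the range of $Q(x)$. Near $x$, the equations $F=0$ and $Q(x)F=0$ are equivalent, and the implicit function theorem applies.

A tangent vector has $\nabla F[u]=0$, which gives $\gamma\|Qu\|\le\kappa\gamma\|u\|$. The projections $P$ and $P_{\mathcal M}$ have equal rank, so $\|P(I-P_{\mathcal M})\|=\|QP_{\mathcal M}\|\le\kappa$. This proves (a).

For (b), the vector $Q(x)\nabla L(z)=(Q(x)-Q(z))\nabla L(z)$ has norm at most $s\Delta\|z-x\|$. Now expand $\nabla L(z)$ around $x$.

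Part (c) holds because $\|H\nabla L\|\le\gamma_{\rm flat}\|\nabla L\|$ on $\mathcal M$. ∎

**Lemma A.5.** Let $x\in\mathcal M$ with $B(x,r)\subset U$. Let $b=P(x)b$ satisfy $\|b\|\le r/2$ and $s\|b\|\le1/8$, and put $\vartheta=\kappa+2s\|b\|$. There is a unique $C^1$ curve $\alpha:[0,1]\to\mathcal M$, the *lift* of $b$, with $\alpha(0)=x$ and $P(x)(\alpha(t)-x)=tb$. It satisfies
$$\|Q(x)\dot\alpha\|\le\vartheta\|\dot\alpha\|,\qquad\|b\|\le\|\dot\alpha\|\le(1+\vartheta^2)\|b\|\le\tfrac54\|b\| .$$

*Proof.* By Lemma A.4(a), tangent vectors at points within $2\|b\|$ of $x$ satisfy $\|Q(x)u\|\le\vartheta\|u\|$, where $\vartheta\le1/2$. At these points $z\mapsto P(x)(z-x)$ is therefore a local diffeomorphism from $\mathcal M$ to the range of $P(x)$. The local lift has speed between $\|b\|$ and $(1-\vartheta^2)^{-1/2}\|b\|\le(1+\vartheta^2)\|b\|$. It stays in the compact set $\mathcal M\cap\bar B(x,\frac54\|b\|)$, so it extends to $t=1$. ∎

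The next lemma is the geometric observation from the introduction.

**Lemma A.6.** At any point of $U$, if $f=Pf$ and $u=Qu$, then
$$|\nabla^3L[f,u,u]|\le2s\|f\|\,u^\top Hu .$$

*Proof.* Let $S$ be the symmetric operator $u\mapsto Q\nabla^3L[f,u,\cdot]$ on the range of $Q$. Differentiate $HP=PH$ in the direction $u$, apply the result to $f$, and multiply by $Q$. This gives
$$Su=Q\,\nabla P[u]\,Hf-HQ\,\nabla P[u]\,f .$$
Hence, on the range of $Q$, we have $\|H^{-1}S\|\le s\|f\|(\gamma_{\rm flat}/\gamma+1)\le2s\|f\|$. The symmetric operator $H^{-1/2}SH^{-1/2}$ is similar to $H^{-1}S$. Its norm equals its spectral radius, which is therefore at most $2s\|f\|$. ∎

Define the stable matrix
$$\hat H=HQ+\gamma P=H+P(\gamma I-H)P .$$
Differentiating the second expression shows that $\|\nabla\hat H[u]\|\le(2\rho+4s\gamma)\|u\|\le6\rho\|u\|$.

A *frame* at $x$ is an orthogonal matrix $O$ whose first $p$ columns span the range of $P(x)$. In a frame, $O^\top\hat H(x)O=\gamma I_p\oplus A$ with $A$ stable.

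**Lemma A.7.** Let $\alpha$ be a $C^1$ curve in $\mathcal M$ of length $l$, and let $O$ be a frame at its start. There is a frame $O'$ at its end, with sharp block $A'$, such that
$$\|O'-O\|\le sl,\qquad e^{-\vartheta}A\preceq A'\preceq e^{\vartheta}A,\qquad\vartheta=(2s+\kappa\rho/\gamma)\,l .$$

*Proof.* Following Kato (1950), solve $\dot O=\Omega O$ along the curve, where $\Omega=\dot PP-P\dot P$. The matrix $\Omega$ is antisymmetric and maps each of the flat and sharp spaces into the other. It satisfies $\|\Omega\|=\|\dot P\|\le s\|\dot\alpha\|$ and $\Omega P-P\Omega=\dot P$. Thus $O(t)$ remains a frame and $\|O'-O\|\le sl$.

Fix $v\in\mathbb R^{d-p}$ and put $u=O(t)(0,v)$. Then $u$ is sharp and $\dot u$ is flat, so
$$\tfrac{d}{dt}\,u^\top Hu=\nabla^3L[\dot\alpha,u,u].$$
Apply Lemma A.6 to $P\dot\alpha$ and Lemma A.4(a) to $Q\dot\alpha$. The right side is at most $(2s+\kappa\rho/\gamma)\|\dot\alpha\|\,u^\top Hu$ in absolute value. Integration finishes the proof. ∎

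**Lemma A.8.** Suppose that the segment from $x$ to $x+v$ lies in $U$ and that $\rho\|v\|\le\gamma$. Then $R=\nabla L(x+v)-\nabla L(x)-H(x)v$ satisfies
$$\|P(x)R\|\le C\big(s\|v\|_{\hat H(x)}^2+\rho\|v\|\,\|P(x)v\|\big).$$

*Proof.* For a unit vector $f=P(x)f$,
$$\langle f,R\rangle=\int_0^1(1-t)\nabla^3L(z)[f,v,v]\,dt,\qquad z=x+tv .$$
We have $\|Q(z)f\|\le s\|v\|$ and $\|P(z)v\|\le\|P(x)v\|+s\|v\|^2$. Replacing $[f,v,v]$ by $[P(z)f,Q(z)v,Q(z)v]$ therefore costs at most $3\rho s\|v\|^3+2\rho\|v\|\|P(x)v\|$.

By Lemma A.6, the remaining term is at most $2s\|v\|^2_{\hat H(z)}\le2s(\|v\|^2_{\hat H(x)}+6\rho\|v\|^3)$. Finally, $\rho\|v\|^3\le\gamma\|v\|^2\le\|v\|^2_{\hat H(x)}$. ∎

### A.4 Proof of Theorem 3.1

Let $\Lambda\ge1$ be a constant to be fixed in Step 2, and put $\varepsilon'=\Lambda\varepsilon$. Until $\Lambda$ is fixed, the constants $C$ do not depend on it. The constant $c$ of Assumption 3 is chosen last, so $\varepsilon'$ and $\Lambda Y/r$ are as small as we need. We often use
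$$sY\le\rho Y/\gamma\le\varepsilon,\qquad\kappa\Delta/\gamma\le Y .$$

**Step 1: the companion.** Let $x_0=w_0$ and choose a frame $O_0$ there. Given $x_k$ and $O_k$, write
$$y_k=O_k^\top(w_k-x_k),\qquad g_k=\nabla L(x_k),\qquad\hat A_k=O_k^\top\hat H(x_k)O_k=\gamma I_p\oplus A_k .$$
Superscripts $F$ and $S$ denote the first $p$ and the last $d-p$ coordinates. Let $N_*$ be the first $k$ with $k=K$, $k=N$ or $\|y_k\|>\Lambda Y$. For $k<N_*$ define
$$a_k=-g_k+(\gamma I-H(x_k))P(x_k)(w_k-x_k),\qquad\text{so that}\qquad\|a_k+g_k\|\le2\gamma\|y_k^F\| .\tag{4}$$
Then $B(x_k,r)\subset U$, $\eta_k\|a_k\|\le r/2$ and $s\|a_k\|\le2\varepsilon'\gamma$, so Lemma A.5 applies to $\eta_ka_k$.

Let $x_{k+1}$ be the endpoint of the lift of $\eta_ka_k$, and let $O_{k+1}$ be the frame given by Lemma A.7. Both are $\mathcal F_k$-measurable. The lift has length at most $\frac54\eta_k\|a_k\|$, and $\kappa\rho\|a_k\|/\gamma\le C\rho\Lambda Y$. Therefore
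$$e^{-C\varepsilon'\gamma\eta_k}A_k\preceq A_{k+1}\preceq e^{C\varepsilon'\gamma\eta_k}A_k .\tag{5}$$

Let $R_k=\nabla L(w_k)-g_k-H(x_k)(w_k-x_k)$. Substituting $P(x_k)(x_{k+1}-x_k)=\eta_ka_k$ into the SGD update gives the identity
$$y_{k+1}=(I-\eta_k\hat A_k)y_k+\eta_kO_k^\top\xi_k+\eta_kf_k,$$
$$f_k=-O_k^\top R_k-O_k^\top Q(x_k)v_k+\eta_k^{-1}(O_{k+1}-O_k)^\top O_{k+1}y_{k+1},\tag{6}$$
where $v_k=(x_{k+1}-x_k)/\eta_k$.

The first term of $f_k$ has norm at most $\rho\|y_k\|^2$. The third has norm at most $\frac54s\|a_k\|\|y_{k+1}\|$. For the second, Lemma A.5 and (4) give
$$\|Q(x_k)v_k\|\le C(\kappa+s\|y_k^F\|)(\|g_k\|+\gamma\|y_k^F\|)\le C\kappa\|g_k\|+C\varepsilon'\gamma\|y_k^F\| .\tag{7}$$
Hence
$$\|f_k\|\le C\kappa\|g_k\|+C\varepsilon'\gamma(\|y_k\|+\|y_{k+1}\|).\tag{8}$$

For $k\ge N_*$ put $A_{k+1}=A_k$, so that (5) holds for all $k<K$. Let $\tilde\xi_k=O_k^\top\xi_k$ for $k<N_*$, and $\tilde\xi_k=0$ otherwise. Define $\zeta_k$ and $D_k$ as in Lemma A.1, using the matrices $\hat A_k$.

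Let $\mathcal G$ be the event that the conclusion of Lemma A.1 holds for both of the following processes:

- $\zeta$, with $q=d$ and $\tilde\sigma=\sigma$;
- $\zeta^F$, with $q=p$ and $\tilde\sigma=\sigma_{\rm flat}+s\Lambda Y\sigma$.

The second choice is valid because $\|Q(w_k)P(x_k)\|\le s\Lambda Y$ for $k<N_*$. Then $\mathbb P(\mathcal G)\ge1-\delta$, and
$$\gamma(\|\zeta_n\|^2+D_n)\le C\mathcal E_n\ \text{ on }\mathcal G,\qquad\gamma\,\mathbb ED_n\le C\mathcal E_n .\tag{9}$$

**Step 2: the linear process is accurate.** Work on $\mathcal G$. For $k\le N_*$ put
$$m_k=y_k-\zeta_k,\qquad W_k=\|m_k\|^2_{\hat A_k},\qquad G_k=\max_{j\le k}\|g_j\|e^{-\omega(t_k-t_j)/2}\le\Delta .$$
For $k<N_*$ we have $m_{k+1}=(I-\eta_k\hat A_k)m_k+\eta_kf_k$. In particular, $\|y_{k+1}\|\le\|\zeta_{k+1}\|+\|m_k\|+\eta_k\|f_k\|$. Insert this in (8) and absorb the term $C\varepsilon'\gamma\eta_k\|f_k\|$ on the left. With (9) and $\mathcal E_k\le e\,\mathcal E_{k+1}$, we obtain
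$$\|f_k\|^2\le C\kappa^2G_k^2+C\varepsilon'^2\gamma(W_k+\mathcal E_{k+1}).$$
Next apply (2) to $\hat A_k^{1/2}m_k$ and use (1):
$$\begin{aligned}\|m_{k+1}\|_{\hat A_k}^2&\le e^{-3\omega_k/2}W_k-\tfrac\beta{15}\eta_k\|\hat A_km_k\|^2+2\eta_k\|\hat A_km_k\|\|f_k\|+2\eta_k\|f_k\|^2\\&\le e^{-3\omega_k/2}W_k+C\eta_k\|f_k\|^2 .\end{aligned}$$
By (5), for small $\varepsilon'$,
$$W_{k+1}\le e^{-5\omega_k/4}W_k+C\eta_k\big(\kappa^2G_k^2+\varepsilon'^2\gamma\mathcal E_{k+1}\big).$$
Unroll this with (3) and $G_k^2\le e^{\omega(t_n-t_k)}G_n^2$. For all $n\le N_*$,
$$W_n\le C\big(\kappa^2G_n^2/\gamma+\varepsilon'^2\mathcal E_n\big),\qquad\gamma\|y_n\|^2\le C_1\big(\mathcal E_n+\kappa^2G_n^2/\gamma\big)\le C_1(\mathcal E_n+\mathcal B).\tag{10}$$

Now fix $\Lambda=1+\sqrt{C_1}$. Then $\|y_{N_*}\|\le\Lambda Y$, so $N_*=\min(K,N)$ on $\mathcal G$. This proves part 1. From here on $\varepsilon'\le C\varepsilon$.

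**Step 3: the energy of the linear process.** This step takes place on the whole probability space. Fix $n$, and write $\phi_j=\phi_{j,n}$ and $\tau_j=t_n-t_j$. Put
$$X_j=(\zeta_j^S)^\top\phi_j(A_j)\zeta_j^S,\qquad b_j=(I-\eta_jA_j)\zeta_j^S,\qquad F_j=\phi_{j+1}(A_{j+1}).$$
Let $\tilde\Sigma_j\preceq\sigma^2I$ be the conditional covariance of $\tilde\xi_j^S$. Both $b_j$ and $F_j$ are $\mathcal F_j$-measurable. Moreover,
$$X_j=b_j^\top\phi_{j+1}(A_j)b_j,\qquad X_{j+1}=\|b_j+\eta_j\tilde\xi_j^S\|_{F_j}^2 .$$
Telescoping gives
$$X_n=\|\zeta_n^S\|_{A_n}^2=2\tilde{\mathcal H}_n+2M_n+J_n,\tag{11}$$
where
$$\tilde{\mathcal H}_n=\frac12\sum_{j<n}\eta_j^2\operatorname{tr}(F_j\tilde\Sigma_j),\qquad J_n=\sum_{j<n}b_j^\top\big(F_j-\phi_{j+1}(A_j)\big)b_j,$$
$$M_n=\sum_{j<n}\eta_j\langle F_jb_j,\tilde\xi_j^S\rangle+\frac12\sum_{j<n}\eta_j^2\Big(\|\tilde\xi^S_j\|_{F_j}^2-\operatorname{tr}(F_j\tilde\Sigma_j)\Big).$$

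By (5) and Lemma A.2(b), $|J_n|\le C\varepsilon\gamma D_n$. By (5) and the min-max principle, each ordered eigenvalue of $A_j$ satisfies the hypothesis of Lemma A.3 with $\vartheta=C\varepsilon$. Therefore
$$2\tilde{\mathcal H}_n\le\sigma^2\sum_{j<n}\eta_j^2\operatorname{tr}F_j=\sigma^2\operatorname{tr}\psi_n(A_n)+O(\varepsilon\mathcal E_n)\le C\mathcal E_n .\tag{12}$$
Both sums in $M_n$ consist of martingale differences, so $\mathbb EM_n=0$. Then (9), (11) and (12) give, for every $n$,
$$\mathbb E\|\zeta_n^S\|_{A_n}^2\le C\mathcal E_n,\qquad\mathbb E|M_n|\le C\mathcal E_n .$$

We now bound the second moment. Let $\lambda$ range over $[\gamma,\gamma_{\max}]$. By (1), (3), (5) and the last display, the first sum in $M_n$ has variance at most
$$C\sigma^2\sum_{j<n}\eta_j^2\,\mathcal E_j\max_\lambda\lambda e^{-4\beta\lambda\tau_{j+1}}\le C\bar\eta_n\sigma^2\mathcal E_n\sum_{j<n}\eta_j\max_\lambda\lambda e^{-2\beta\lambda\tau_{j+1}}\le C\log(2\chi)\,\frac{\mathcal E_n^2}{d}.$$
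For the last inequality, bound the maximum by twice the sum over the values $\lambda=2^i\gamma\le\gamma_{\max}$, and apply (3) to each value.

For the second sum, Minkowski's inequality in an eigenbasis of $F_j$ gives $\mathbb E[\|\tilde\xi_j^S\|_{F_j}^4\mid\mathcal F_j]\le C\sigma^4(\operatorname{tr}F_j)^2$. By (12), the variance of this sum is at most $C\mathcal E_n^2$.

For Gaussian noise, the conditional variance of $\|\tilde\xi_j^S\|^2_{F_j}$ is at most $2\sigma^4\|F_j\|\operatorname{tr}F_j$. Also $\eta_j^2\|F_j\|\le C\bar\eta_n$ by (1) and (3). The bound then improves to $C\bar\eta_n\sigma^2\mathcal E_n\le C\mathcal E_n^2/d$. This proves part 3.

**Step 4: removing the companion from the prediction.** Work on $\mathcal G$, with $n\le K$ and $n<N$. At every point, $Q\phi_{j+1}(H)=\phi_{j+1}(\hat H)-\phi_{j+1}(\gamma)P$. By (1), (5) and (10),
$$\|A_{j+1}-A_j\|+\|\hat H(w_j)-\hat H(x_j)\|+\gamma\|P(w_j)-P(x_j)\|\le C\varepsilon\gamma .$$
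Lemma A.2(a) therefore gives
$$\big\|O_j(0\oplus F_j)O_j^\top-Q(w_j)\phi_{j+1}(H(w_j))\big\|\le C\varepsilon\gamma e^{-3\omega\tau_{j+1}/2}.\tag{13}$$
Since $\operatorname{tr}\Sigma_j\le d\sigma^2$, summing with (3) yields $|\tilde{\mathcal H}_n-\mathcal H_n|\le C\varepsilon\mathcal E_n$. By (9), (11) and (12),
$$\big|\tfrac12X_n-\mathcal H_n-M_n\big|\le C\varepsilon\mathcal E_n,\qquad X_n\le CZ_n .\tag{14}$$

For isotropic noise, take traces in (13) and use the equality in (12). This gives $\mathcal H_n=\frac{\sigma^2}2\operatorname{tr}\psi_n(A_n)+O(\varepsilon\mathcal E_n)$. By Weyl's inequality, the eigenvalues of $A_n$ are within $C\varepsilon\gamma$ of the $\lambda_i(w_n)$, $i\le d-p$. The first claim of Lemma A.3 now shows that $|\mathcal H_n-\mathcal H_n^{\rm iso}|\le C\varepsilon\mathcal E_n$. So part 4 follows from part 2.

**Step 5: from the energy to the hill component.** Write $x=x_n$, $y=y_n$, $z=\Phi(w_n)$ and $u=w_n-z$. A nearest point exists because $\mathcal M$ is closed in $U\supset B(w_n,2r)$. We have $\|u\|\le\|y\|$ and $\|z-x\|\le2\|y\|$, and $u$ is normal to $\mathcal M$ at $z$. Lemma A.4 gives
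$$\begin{gathered}|\langle\nabla L(z),u\rangle|\le\kappa\Delta\|y\|,\qquad\|P(x)u\|\le(\kappa+2s\|y\|)\|y\|,\\ \|H(x)Q(x)(z-x)\|\le C\varepsilon\gamma\|z-x\| .\end{gathered}\tag{15}$$
Expand $L$ around $z$ and replace $H(z)$ by $H(x)$. By (10) and (15),
$$\Big|h(w_n)-\tfrac12\|Q(x)u\|_{\hat H(x)}^2\Big|\le\kappa\Delta\|y\|+C\varepsilon\gamma\|y\|^2\le C\big(\varepsilon\mathcal E_n+\sqrt{\mathcal B\mathcal E_n}+\mathcal B\big).$$
Now $u=(w_n-x)-(z-x)$, and $\|v\|_{\hat H}\le\|\hat Hv\|/\sqrt\gamma$ for every $v$. Hence
$$\Big|\|Q(x)u\|_{\hat H(x)}-\sqrt{X_n}\Big|\le\sqrt{W_n}+C\varepsilon\sqrt\gamma\,\|y\|\le C\big(\sqrt{\mathcal B}+\varepsilon\sqrt{\mathcal E_n}\big).$$
The last two displays and (14) prove part 2. ∎

### A.5 Proof of Theorem 3.2

We keep the notation of Appendix A.4 and work on $\mathcal G$.

**Step 1: the flat displacement.** Since $s\sqrt{\mathcal B}=\kappa^2\sqrt\gamma$,
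$$sY\sqrt{\gamma\mathcal E}\le s\mathcal E+\kappa^2\sqrt{\gamma\mathcal E},\qquad sY\|g_k\|\le\kappa\sqrt{\gamma\mathcal E}+\kappa^2\|g_k\| .$$
The first inequality and the definition of $\mathcal G$ give $\gamma\|\zeta_k^F\|\le C\nu$. By (10), $sW_k\le C(\kappa^3G_k+\nu)$.

The second term of (6) has no flat part. Bounding the first term by Lemma A.8, we get
$$\begin{aligned}\|f_k^F\|&\le Cs\|y_k\|^2_{\hat A_k}+C\varepsilon\gamma\|y_k^F\|+CsY\|g_k\|\\&\le Cs\|\zeta_k\|_{\hat A_k}^2+C\varepsilon\gamma\|m_k^F\|+C(\kappa^2G_k+\nu).\end{aligned}$$
Since $m_{k+1}^F=(1-\eta_k\gamma)m_k^F+\eta_kf_k^F$, it follows that
$$\|m_{k+1}^F\|\le e^{-3\omega_k/4}\|m_k^F\|+C\eta_k(\kappa^2G_k+\nu)+Cs\eta_k\|\zeta_k\|_{\hat A_k}^2 .$$

Let $D_n'$ be defined like $D_n$, with $\frac34\omega$ in place of $\frac32\omega$. Then
$$D'_{k+1}-D_{k+1}\le e^{-3\omega_k/4}(D_k'-D_k)+\omega_kD_k .$$
So $D_n'\le C\max_kD_k\le C\mathcal E/\gamma$. Unroll the recursion for $\|m_k^F\|$, using $G_k\le e^{\omega(t_n-t_k)/2}G_n$. This gives
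$$\gamma\|y_n^F\|\le C(\kappa^2G_n+\nu)\qquad(n\le N_*).\tag{16}$$

**Step 2: replacing $G_n$ by $\|g_n\|$.** We claim that
$$\kappa^2G_n\le\kappa^2\|g_n\|+C\nu .\tag{17}$$
If $\gamma_{\rm flat}>\omega/4$, this holds because $\nu\ge\kappa^2\Delta$. Otherwise Lemma A.4(c), (4) and (16) give, for small $\kappa$,
$$\|g_{k+1}\|\ge\|g_k\|-\tfrac5{16}\omega_k\|a_k\|\ge\|g_k\|-\omega_k(G_k/3+C\nu).$$
Also $G_{k+1}=\max(\|g_{k+1}\|,e^{-\omega_k/2}G_k)$ and $e^{-\omega_k/2}\le1-0.39\,\omega_k$. Hence
$$G_{k+1}-\|g_{k+1}\|\le(1-\omega_k/20)(G_k-\|g_k\|)+C\omega_k\nu .$$
By induction $G_n\le\|g_n\|+C\nu$, which proves (17).

**Step 3: part 1.** Since $P(x_k)v_k=a_k$, the bounds on $v_k$ follow from (4), (7), (16) and (17). For $n\le K$ with $n<N$, (15) gives
$$\|\Phi(w_n)-x_n\|\le2\|P(x_n)(\Phi(w_n)-x_n)\|\le2\|y_n^F\|+2(\kappa+2s\|y_n\|)\|y_n\| .$$
By (10), (16) and (17),
$$\gamma\|\Phi(w_n)-x_n\|\le C(\kappa^2\|g_n\|+\nu).\tag{18}$$

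**Step 4: part 2.** Put $\epsilon_1=\kappa^2+\nu/\Delta_{\min}$. By Lemma A.4(a), the reference flow has speed between $\sqrt{1-\kappa^2}\,\|\nabla L\|$ and $\|\nabla L\|$. This speed is positive and $L$ strictly decreases along the flow. So the maximal solution parametrizes the component of $\mathcal M$ through $w_0$ bijectively. Let $\theta$ be the inverse parametrization.

Let $\alpha$ be the lift that joins $x_k$ to $x_{k+1}$. By part 1, $\|a_k+g_k\|\le C\epsilon_1\|g_k\|$. Thus $\langle\dot\alpha(0),g_k\rangle=\eta_k\langle a_k,g_k\rangle<0$, and $\alpha$ runs downstream. In Lemma A.5 we now have $\vartheta\le C\kappa$, so
$$\|\dot\alpha\|=\eta_k\|g_k\|(1+O(\epsilon_1)).$$
By Lemma A.4(c), $\|\nabla L(\alpha(t))\|/\|g_k\|$ lies in $[1-at,1+at]$, where $a=\eta\gamma_{\rm flat}(1+C\epsilon_1)\le0.6$. For such $a$, both integrals $\int_0^1(1\pm at)^{-1}dt$ lie in $[1-a,1+a]$. Since
$$\theta(x_{k+1})-\theta(x_k)=\int_0^1\frac{\|\dot\alpha(t)\|}{\|P_{\mathcal M}\nabla L(\alpha(t))\|}\,dt,$$
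summing over $k$ gives
$$|\theta(x_n)-t_n|\le(\eta\gamma_{\rm flat}+C\epsilon_1)\,t_n\qquad(n\le N_*).$$
In particular $x_{N_*}\in x([0,2T])$. So $B(w_{N_*},2r)\subset U$, and $N>K$.

It remains to locate $z=\Phi(w_n)$. Let $z'$ be the endpoint of the lift of $P(x_n)(z-x_n)$ at $x_n$. Then $P(x_n)(z'-z)=0$, and both points are within $CY$ of $x_n$. Lemma A.4(b), applied at $z$, and the spinning bound give $\|Q(x_n)(z'-z)\|\le C\varepsilon\|z'-z\|$. Hence $z'=z$.

By (18), this lift has length at most $C\epsilon_1\|g_n\|/\gamma$. By Lemma A.4(c), $\|\nabla L\|\ge\|g_n\|/2$ along it. Therefore $|\theta(z)-\theta(x_n)|\le C\epsilon_1/\gamma\le C\epsilon_1t_n$. ∎

### A.6 Proofs of Corollaries 3.3–3.5

*Proof of Corollary 3.3.* On $\mathcal G$ we have $L(w_n)=L(x(\theta_n))+h(w_n)$. By the intermediate value theorem, $\mathbb E[L(x(\theta_n))\mid\mathcal G]=L(x(\tilde t))$ for some $\tilde t$ in the stated interval. Theorem 3.1(3) gives $\mathbb E[Z_n\mid\mathcal G]\le C\mathcal E_n$ and
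$$|\mathbb E[M_n\mid\mathcal G]|\le2\,|\mathbb E[M_n\mathbf 1_{\mathcal G^c}]|\le2\sqrt{\delta\,\mathbb EM_n^2}.$$
Now take conditional expectations in Theorem 3.1(2) or 3.1(4), and apply Jensen's inequality to the square root. ∎

*Proof of Corollary 3.4.* Sum the geometric series $\psi_n(\lambda)=\eta^2\lambda\sum_{j<n}(1-\eta\lambda)^{2j}$. ∎

*Proof of Corollary 3.5.* For $k\ge k_s$ we have $1/\eta_{k+1}=1/\eta_k+\gamma'$. So $\eta_k/\eta_{k+1}\le e^{\gamma\eta_k}$, which gives $\bar\eta_n\le2\eta_n$.

For the upper bound, use the recursion $\psi_{k+1}=(1-\eta_k\lambda)^2\psi_k+\eta_k^2\lambda$. The inequality $\psi_k\le\eta_k/(1-\eta_k\lambda)$ holds at $k=k_s$ by the geometric series above. If it holds at some $k\ge k_s$, then
$$\psi_{k+1}\le\eta_k=\frac{\eta_{k+1}}{1-\eta_{k+1}\gamma'}\le\frac{\eta_{k+1}}{1-\eta_{k+1}\lambda}.$$
Thus $\psi_n\le\eta_{n-1}$ for all $n>k_s$.

For the lower bound, $\eta_j^2\lambda\ge\frac12\eta_{n-1}\big(1-(1-\eta_j\lambda)^2\big)$ for $j<n$. The sum defining $\psi_n$ then telescopes, and
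$$\psi_n\ge\tfrac12\eta_{n-1}\Big(1-\prod_{j<n}(1-\eta_j\lambda)^2\Big)\ge\tfrac12\eta_{n-1}\big(1-e^{-2\gamma t_n}\big).\qquad∎$$

### A.7 Proofs of Propositions 4.1 and 4.2

*Proof of Proposition 4.1.* At $\mu=0$ the Hessian has radial eigenvalue $1$ and angular eigenvalue $(\varrho-1)/\varrho$. For small $\mu$, Assumption 1 therefore holds with $\gamma=1/2$, $\gamma_{\max}=2$, $\gamma_{\rm flat}=1/8$, and absolute constants $s$ and $\rho$.

The vector $H\nabla L=\frac12\nabla\|\nabla L\|^2$ is radial, with component $\varrho-1-\mu^2/\varrho^3$. The gradient has a nonzero angular component, so it is an eigenvector of $H$ exactly when $H\nabla L=0$. The river is thus the arc $\varrho=\varrho_*$, where $\varrho_*=1+\mu^2+O(\mu^4)$. On it $\|\nabla L\|=\Theta(\mu)$, which gives the stated orders of $\kappa$ and $\mathcal B$.

Gradient flow has $\varrho(t)-1=(\varrho_*-1)e^{-t}$ and $\dot\varphi=\mu/\varrho^2$. The reference flow has $\dot\varphi=\mu/\varrho_*^2$, and $\Phi$ is the radial projection. Hence
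$$\dot\theta=\varrho_*^2/\varrho^2,\qquad h=\tfrac12(\varrho-1)^2-\tfrac12(\varrho_*-1)^2 .$$
Expanding in $\mu$ gives the claim. ∎

*Proof of Proposition 4.2.* The Hessian does not depend on $\mu$ and equals $0\oplus e^zI$ on the axis. So Assumption 1(1–3) holds on a small ball, with constants independent of $\eta$.

We have $\nabla L=(-\mu+\frac12e^z\|u\|^2,\ e^zu)$ and $\|Q(z,u)-Q(z,0)\|\le s\|u\|$. If the ball and $\mu$ are small, these give $\|Q\nabla L\|\ge\|u\|/2$. The river is therefore the axis. It follows that $\Delta=\mu$, $h(w)=\frac12e^z\|u\|^2$ and $\theta_K=z_K/\mu$.

As $\eta\to0$, we have $\mathcal E,\nu=O(\eta\log(1/\eta))$, $\mathcal B=O(\eta^4)$ and $\varepsilon,Y=O(\sqrt{\eta\log(1/\eta)})$. So Assumption 3 holds with $\beta=1$ and a small fixed $r$. By Theorem 3.2(1), on $\mathcal G$ all iterates up to step $\min(K,N)$ are within $o(1)$ of the origin. Hence on $\mathcal G$ we have $N>K$, and the sharp eigenvalues are $1+o(1)$.

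The function $h$ is bounded on $U$. Theorem 3.1 and Corollary 3.4 therefore give, uniformly in $k\le K$,
$$\mathbb E[h(w_k)\mathbf 1_{k<N}]=\frac{(d-1)\eta\sigma^2}{4}\big(1-e^{-2t_k}\big)+o(\eta).$$
The first coordinate of SGD satisfies $z_{k+1}=z_k+\eta(\mu-h(w_k))+\eta\xi_{k,1}$. Thus
$$\mathbb E\,z_{\min(K,N)}=\eta\sum_{k<K}\mathbb E\big[(\mu-h(w_k))\mathbf 1_{k<N}\big]=\mu T_0-\frac{(d-1)\eta\sigma^2}{4}\int_0^{T_0}(1-e^{-2t})\,dt+o(\eta).$$
The second moment of $z_{\min(K,N)}$ is bounded, so conditioning on $\mathcal G$ changes this mean by $O(\sqrt\delta)=o(\eta)$. Dividing by $\mu=\mu_0\eta$ completes the proof. ∎
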